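\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Range of Global Convergence\\ of the Overrelaxed Sinkhorn--Knopp Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines, up to a universal constant, how far the Sinkhorn--Knopp algorithm can be overrelaxed without a safeguard. Global convergence is known when the parameter $\omega$ is adapted so that a Lyapunov function decreases, or when it is constant and smaller than $1+e^{-\Delta/2}$. Here $\Delta$ is the projective diameter of the kernel, which is proportional to $1/\epsilon$ in regularized optimal transport. We first prove global convergence for every sequence of parameters between $1$ and $1+1/(80\log 12\Delta)$, with an error bound independent of the dimension. We then construct periodic orbits for $\omega=1+9/\log\Delta$ and large $\Delta$. The admissible amount of overrelaxation is therefore of exact order $1/\log\Delta$. We also give an explicit admissible range that depends only on the marginals.
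\end{abstract}

\section{Introduction}

Entropic regularization \cite{cuturi} turns discrete optimal transport into a matrix scaling problem. The Sinkhorn--Knopp (SK) algorithm \cite{sinkhorn} solves it by normalizing in turn the rows and the columns of the kernel $e^{-c/\epsilon}$. Its steps are cheap, but many are needed when the regularization parameter $\epsilon$ is small.

Overrelaxation \cite{pcvs,tcdp} multiplies each step, in logarithmic coordinates, by a factor $\omega>1$. Near the solution its effect is well understood, and every constant $\omega<2$ gives a convergent method. We ask here which parameters are safe far from the solution.

\subsection{Global convergence of overrelaxed iterations}

Thibault, Chizat, Dossal and Papadakis \cite[Theorem 1]{tcdp} prove global convergence under two hypotheses. The parameter must be a continuous function of the current matrix, and each nontrivial step must strictly decrease the Kullback--Leibler divergence to the solution. Their algorithm enforces the second hypothesis by a one-dimensional search at every step.

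Without such a safeguard, the best result we know is due to Lehmann, von Renesse, Sambale and Uschmajew \cite[Theorem 3]{lrsu}. Using contraction in Hilbert's metric \cite{fl}, they obtain global convergence for constant parameters
\begin{equation}\label{eq:old}
0<\omega<\frac{2}{1+\Lambda}=1+e^{-\Delta/2},
\end{equation}
where $\Delta$ is the projective diameter of the kernel and $\Lambda=\tanh(\Delta/4)$ is its Birkhoff ratio. The overrelaxation allowed by \eqref{eq:old} is exponentially small in $1/\epsilon$. This is still the range given in the recent account \cite{peyre}. Soma and Uschmajew \cite{su} prove an analogue for operator scaling and ask for a larger range. Other accelerated variants of SK, with guarantees of their own, are studied in \cite{cx,gqyu}.

\subsection{Overview and contributions}

Our main result removes both hypotheses of \cite[Theorem 1]{tcdp} for parameters up to $1+1/(80\log12\Delta)$. The width $e^{-\Delta/2}$ in \eqref{eq:old} is thus replaced by a multiple of $1/\log\Delta$. The parameter may also vary arbitrarily from step to step, and the sum of the marginal errors is bounded independently of the dimension. Our second result shows that the order $1/\log\Delta$ cannot be improved, even for constant parameters.

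Section~\ref{sec:sk} sets the notation. Section~\ref{sec:main} proves the convergence theorem, and then gives a second range which holds for all costs and all $\epsilon$. For uniform marginals on $100$ points, this second range is $[1,1.24]$. Section~\ref{sec:orbits} constructs the periodic orbits that establish optimality.

\begin{remark}
The range of our main theorem is wider than \eqref{eq:old} as soon as $\Delta\ge12$. For $\Delta=200$, the two widths are about $2\cdot10^{-3}$ and $4\cdot10^{-44}$. We have not optimized the constants. Parameters close to $2$, which give the large speed-ups reported in \cite{tcdp}, lie outside our ranges and remain covered by the safeguard of that paper.
\end{remark}

\section{Sinkhorn algorithm}\label{sec:sk}

\subsection{Regularized optimal transport}

Let $\mu_1\in\mathbb{R}^{n_1}$ and $\mu_2\in\mathbb{R}^{n_2}$ be positive probability vectors, with smallest entry $\mu_{\min}$. Let $c$ be a real $n_1\times n_2$ matrix and $\gamma^0=e^{-c/\epsilon}$. Exponentials, logarithms, products and quotients act entrywise. A \emph{function of side $1$} is a matrix that depends only on the row index, and a \emph{function of side $2$} depends only on the column index. We identify these with vectors, and write $\osc h=\max h-\min h$.

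Denote by $A_1\gamma$ and $A_2\gamma$ the row sums and column sums of $\gamma$, by $|\gamma|$ its total mass, and set $\Ccal_k=\{\gamma: A_k\gamma=\mu_k\}$. The regularized transport plan $\gamma^*$ minimizes $\KL(\gamma,\gamma^0)$ over $\Ccal_1\cap\Ccal_2$, where
\[
\KL(\gamma,\zeta)=\sum\big(\gamma\log(\gamma/\zeta)-\gamma+\zeta\big).
\]
Let $S$ be the set of matrices $\diag(x)\gamma^0\diag(y)$ with $x,y$ positive. By \cite{sinkhorn,cuturi}, $S\cap\Ccal_1\cap\Ccal_2=\{\gamma^*\}$. All matrices in $S$ have the same projective diameter
\[
\diam\gamma=\max_{i,i',j,j'}\log\frac{\gamma_{ij}\gamma_{i'j'}}{\gamma_{ij'}\gamma_{i'j}}\le\frac{2\osc c}{\epsilon}.
\]

\subsection{Overrelaxed projections}

The Bregman projection onto $\Ccal_k$ and its overrelaxed version are
\[
P_{\Ccal_k}(\gamma)=\frac{\mu_k}{A_k\gamma}\,\gamma,\qquad
P^\omega_{\Ccal_k}(\gamma)=\Big(\frac{\mu_k}{A_k\gamma}\Big)^{\omega}\gamma .
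\]
We count each projection as one step. Set $k(\ell)=1$ for even $\ell$ and $k(\ell)=2$ for odd $\ell$. Given real parameters $\omega_\ell\ge1$, the algorithm is
\begin{equation}\label{eq:algo}
\gamma^{\ell+1}=P^{\omega_\ell}_{\Ccal_{k(\ell)}}(\gamma^\ell),\qquad \ell\ge0 .
\end{equation}
Starting from another point of $S$ amounts to changing $c$ without changing $\gamma^*$ or the diameter. Our results therefore cover all initial scalings.

We define the residual, the step and the overshoot, all functions of side $k(\ell)$, by
\[
t_\ell=\log\frac{\mu_{k(\ell)}}{A_{k(\ell)}\gamma^\ell},\qquad
s_\ell=\omega_\ell t_\ell,\qquad q_\ell=(\omega_\ell-1)t_\ell .
\]
With $\hat\gamma^\ell=P_{\Ccal_{k(\ell)}}(\gamma^\ell)$, they satisfy
\begin{equation}\label{eq:steps}
\gamma^{\ell+1}=e^{s_\ell}\gamma^\ell=e^{q_\ell}\hat\gamma^\ell,\qquad
A_{k(\ell)}\gamma^{\ell+1}=e^{q_\ell}\mu_{k(\ell)} .
\end{equation}

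\section{Overrelaxed Sinkhorn--Knopp algorithm without safeguard}\label{sec:main}

\subsection{Cumulant function}

Let $\E$ and $\Var$ be the mean and variance under $\mu_1\otimes\mu_2$. We measure the size of a step with
\[
\Psi(h)=\log\E e^h-\E h .
\]
This function is convex, and $0\le\Psi(h)\le\osc h$. In particular $\tau\mapsto\Psi(\tau h)$ is nondecreasing on $[0,\infty)$. If $h$ is a function of side $k$, then
\begin{equation}\label{eq:psikl}
\Psi(h)=\KL\big(\mu_k,\;e^h\mu_k/\E e^h\big).
\end{equation}
The second derivative of $\tau\mapsto\Psi(\tau h)$ is the variance of $h$ under the density $e^{\tau h}/\E e^{\tau h}$. For $\tau\in[0,1]$ this density lies between $e^{-\osc h}$ and $e^{\osc h}$, so Taylor's formula gives
\begin{equation}\label{eq:quad}
e^{-\osc h}\Var h\le2\Psi(h)\le e^{\osc h}\Var h .
\end{equation}

The next lemma transfers exponential moments from one side to the other. It is in the spirit of the monotonicity of the marginal divergences along SK (see \cite{leger} and \cite[Lemma 4.1]{gn}), but it relates iterates that may be far apart.

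\begin{lemma}\label{lem:holder}
Set $Z_\ell=\log\hat\gamma^\ell$. Let $z\ge0$, $\ell\ge1$, and let $d\ge-\ell$ be even. Suppose that
\begin{equation}\label{eq:split}
(Z_{\ell-1}-Z_\ell)+z(Z_{\ell+d}-Z_\ell)=v-w,
\end{equation}
where $v$ is a function of side $k(\ell)$ and $w$ is a function of the other side. Then $\E e^v\le\E e^w$.
\end{lemma}

\begin{proof}
Relation \eqref{eq:split} reads $(1+z)(v+Z_\ell)=(w+Z_{\ell-1})+z(v+Z_{\ell+d})$. By H\"older's inequality,
\[
|e^v\hat\gamma^\ell|\le|e^w\hat\gamma^{\ell-1}|^{\frac1{1+z}}\;|e^v\hat\gamma^{\ell+d}|^{\frac z{1+z}} .
\]
Both $\hat\gamma^\ell$ and $\hat\gamma^{\ell+d}$ lie in $\Ccal_{k(\ell)}$, so the first and third masses equal $\E e^v$. The second equals $\E e^w$.
\end{proof}

\subsection{Global convergence}

\begin{theorem}\label{thm:main}
Let $\Delta\ge\max(1,\diam\gamma^0)$ and
\[
\delta=\frac1{80\log(12\Delta)} .
\]
For every sequence of parameters $\omega_\ell\in[1,1+\delta]$, the iterates \eqref{eq:algo} converge to $\gamma^*$. Moreover, the normalized iterates $\bar\gamma^\ell=\gamma^\ell/|\gamma^\ell|$ satisfy
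\begin{equation}\label{eq:sum}
\sum_{\ell>\ell_0}\Big(\KL(\mu_1,A_1\bar\gamma^\ell)+\KL(\mu_2,A_2\bar\gamma^\ell)\Big)\le\frac{700\,\Delta^2}{\delta},
\end{equation}
where $\ell_0=2\lceil\log_5(1+2R)\rceil$ and $R=\osc(c)/\epsilon+\log(1/\mu_{\min})$.
\end{theorem}

The proof is by contradiction. If the steps are too large in total, Lemma~\ref{lem:holder} forces their upward fluctuations to dominate their downward ones. This asymmetry passes from sums of $m$ steps to sums of $m+1$ steps with a loss of order $\delta/m$. It must nevertheless disappear when $m$ is a large multiple of $\Delta$, because of the bounds in the following lemma. Note that $\delta\le1/160$.

For $\gamma\in S$, let $p=\gamma/(\mu_1\otimes\mu_2)$ and define
\[
u_1(\gamma)_i=\sum_j(\mu_2)_j\log p_{ij},\qquad
u_2(\gamma)_j=\sum_i(\mu_1)_i\log p_{ij},\qquad
L(\gamma)=\E\log p .
\]

\begin{lemma}\label{lem:bounds}
Under the hypotheses of Theorem~\ref{thm:main}, for all $\ell\ge\ell_0$, $m\ge1$ and $k\in\{1,2\}$,
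\[
\osc u_k(\gamma^\ell)\le2\Delta,\qquad
\osc(s_\ell+s_{\ell+2}+\dots+s_{\ell+2m-2})\le4\Delta,\qquad
-4\Delta\le L(\hat\gamma^\ell)\le0 .
\]
\end{lemma}

\begin{proof}
Let $\gamma\in S\cap\Ccal_1$ and fix two rows $i,i'$. As $j$ varies, the numbers $\log(p_{ij}/p_{i'j})$ span an interval of length at most $\Delta$. This interval contains $0$, since both rows of $p$ have $\mu_2$-mean $1$. Hence $\osc u_1(\gamma)\le\Delta$. The same holds for columns, so $\osc u_{k(\ell)}(\hat\gamma^\ell)\le\Delta$ for every $\ell\ge0$.

Let $k=k(\ell)$. Step $\ell$ adds $s_\ell$ to $u_k$ and a constant to $u_{3-k}$. Since $\omega_\ell\le6/5$ and
\[
u_k(\gamma^{\ell+1})=(1-\omega_\ell)u_k(\gamma^\ell)+\omega_\ell u_k(\hat\gamma^\ell),
\]
we have $\osc u_k(\gamma^{\ell+1})\le\frac15\osc u_k(\gamma^\ell)+\frac65\Delta$. The initial oscillation is at most $R$. After $r$ updates of side $k$ it is therefore at most $\frac32\Delta+5^{-r}R$, which proves the first bound. The second follows, because the sum differs from $u_k(\gamma^{\ell+2m})-u_k(\gamma^\ell)$ by a constant.

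For $\gamma=\hat\gamma^\ell$ we have $\E p=1$, so $L\le0\le\max\log p$. Average the inequality
\[
\log p_{ij}\le\log p_{ij'}+\log p_{i'j}-\log p_{i'j'}+\Delta
\]
over $(i',j')$ to get $\log p\le u_1+u_2-L+\Delta$. Both $u_1$ and $u_2$ have mean $L$, and their oscillations add up to at most $3\Delta$. Thus $\log p\le L+4\Delta$, which gives the third bound.
\end{proof}

\begin{proof}[Proof of the theorem]
Fix $N\ge\ell_0$ and let $I=\{\ell_0,\dots,N\}$. In Steps 1 to 3 we replace $s_\ell$ and $q_\ell$ by $0$ for $\ell\in\Z\setminus I$.

\medskip\noindent\emph{Step 1: an asymmetric gauge.}
For a finitely supported sequence of matrices $h=(h_\ell)_{\ell\in\Z}$, let $W(h)=\sum_\ell\Psi(h_\ell)$. Set
\[
M_0=\frac{350\Delta^2}{\delta},\qquad M=\max\big(M_0,W(s/4)\big),\qquad
\Ncal(h)=\inf\{\tau>0: W(h/\tau)\le M\}.
\]
This is the usual construction of a Luxemburg norm, without symmetry. As $W$ is convex, $\Ncal$ is subadditive and positively homogeneous. It is also invariant under shifts of $\ell$. Convexity and continuity of $\tau\mapsto W(\tau h)$ give
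\begin{equation}\label{eq:gauge}
\begin{gathered}
\Ncal(h)\le1\iff W(h)\le M,\qquad \Ncal(h)=1\iff W(h)=M,\\
\Ncal(h)\le\max\big(1,W(h)/M\big).
\end{gathered}
\end{equation}
For $m\ge0$, define
\[
U^m_\ell=s_\ell+s_{\ell+2}+\dots+s_{\ell+2m-2},\qquad a_m=\Ncal(U^m),\qquad b_m=\Ncal(-U^m),
\]
with $U^0=0$. Lemma~\ref{lem:bounds} gives $\osc U^m_\ell\le4\Delta$ for all $\ell\in\Z$. The choice of $M$ gives $a_1\le4$. Since $q_\ell$ is $s_\ell$ multiplied by a number in $[0,\delta]$, we also have
\begin{equation}\label{eq:q}
\Ncal(q)\le4\delta,\qquad\Ncal(-q)\le\delta b_1 .
\end{equation}

\medskip\noindent\emph{Step 2: two recursions.}
Let $K=\lfloor12\Delta\rfloor$. We claim that, for $1\le m\le K$ and $z\in[0,1]$,
\begin{align}
z\,b_m\le1-4\delta&\quad\Longrightarrow\quad(1+z)a_m\le a_{m+1}+1+\delta(6+2b_1),\label{eq:up}\\
z\,a_m\le1-4\delta&\quad\Longrightarrow\quad(1+z)b_m\le b_{m-1}+1+\delta(6+2b_1).\label{eq:down}
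\end{align}
Take $d=2m$ for \eqref{eq:up} and $d=-2m$ for \eqref{eq:down}. Put $\rho_\ell=(1+z)q_\ell-zq_{\ell+d}$ and
\begin{align*}
v_\ell&=zU^m_{\ell+2}-s_\ell+\rho_\ell,& w_\ell&=q_{\ell-1}-zU^m_{\ell+1}&&\text{if }d=2m,\\
v_\ell&=-zU^m_{\ell-2m+2}-s_\ell+\rho_\ell,& w_\ell&=q_{\ell-1}+zU^m_{\ell-2m+1}&&\text{if }d=-2m.
\end{align*}
In either case, the hypothesis on $z$ and \eqref{eq:q} give $\Ncal(w)\le1$, that is, $W(w)\le M$.

Call $\ell$ \emph{interior} if $\ell-1$, $\ell$ and $\ell+d$ all belong to $I$. By \eqref{eq:steps}, for $\ell<\ell'$ in $I$,
\[
Z_{\ell'}-Z_\ell=s_{\ell+1}+\dots+s_{\ell'}+q_\ell-q_{\ell'} .
\]
Hence $(v_\ell,w_\ell)$ satisfies \eqref{eq:split} at every interior index. Writing $L_\ell=L(\hat\gamma^\ell)$, Lemma~\ref{lem:holder} then yields
\[
\Psi(v_\ell)\le\Psi(w_\ell)+\E(w_\ell-v_\ell)=\Psi(w_\ell)+(L_\ell-L_{\ell-1})+z(L_\ell-L_{\ell+d}).
\]
The interior indices form an interval. The last two terms therefore telescope, and by Lemma~\ref{lem:bounds} their sum is at most $4\Delta(1+2m)\le12m\Delta$.

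At most $4m+1\le5m$ other indices have $v_\ell\ne0$. For each of them, $\Psi(v_\ell)\le\osc v_\ell\le4\Delta(2+3\delta)\le9\Delta$. Altogether,
\[
W(v)\le W(w)+57m\Delta\le M+700\Delta^2\le(1+2\delta)M,
\]
so $\Ncal(v)\le1+2\delta$. By \eqref{eq:q}, $\Ncal(-\rho)\le\delta(2b_1+4)$. Finally,
\begin{align*}
(1+z)U^m_{\ell+2}&=U^{m+1}_\ell+v_\ell-\rho_\ell&&\text{if }d=2m,\\
-(1+z)U^m_{\ell-2m+2}&=-U^{m-1}_{\ell-2m+2}+v_\ell-\rho_\ell&&\text{if }d=-2m.
\end{align*}
Applying $\Ncal$ to these identities proves \eqref{eq:up} and \eqref{eq:down}.

With $m=1$ and $z=\frac14-\delta$, \eqref{eq:down} gives $(\frac54-3\delta)b_1\le1+6\delta$. Hence
\begin{equation}\label{eq:b1}
b_1\le1,
\end{equation}
and the term $\delta(6+2b_1)$ in both recursions is at most $8\delta$.

\medskip\noindent\emph{Step 3: $M=M_0$.}
Suppose that $M>M_0$. Then $W(s/4)=M$, so $a_1=4$. For $1\le m\le K$, let
\[
\kappa_m=\frac14+20\delta\sum_{i=2}^m\frac1i .
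\]
The definition of $\delta$ gives $\frac14\le\kappa_m\le\frac14+20\delta\log K\le\frac12$. We show by induction that
\begin{equation}\label{eq:ind}
a_m\ge4+\tfrac9{10}(m-1),\qquad b_m\le\kappa_m a_m\qquad(1\le m\le K).
\end{equation}
The case $m=1$ follows from \eqref{eq:b1}. Assume \eqref{eq:ind} for some $m<K$, and write $\kappa=\kappa_m$. Since $\kappa a_m\ge\max(1,b_m)$, we may take $z=(1-4\delta)/(\kappa a_m)$ in \eqref{eq:up}. This gives
\begin{equation}\label{eq:grow}
a_{m+1}\ge a_m+\frac{1-4\delta}{\kappa}-1-8\delta\ge a_m+1-16\delta\ge a_m+\frac9{10}.
\end{equation}
If $b_{m+1}\le\kappa a_{m+1}$, the induction step is complete. Otherwise, use \eqref{eq:down} at rank $m+1$ with $z=(1-4\delta)/a_{m+1}$ to obtain
\[
b_{m+1}\le b_m+1+8\delta-(1-4\delta)\kappa .
\]
The first inequality in \eqref{eq:grow} gives $\kappa a_{m+1}\ge b_m+1-4\delta-(1+8\delta)\kappa$. Subtracting,
\[
b_{m+1}-\kappa a_{m+1}\le12\delta(1+\kappa)\le18\delta\le\frac{20\delta}{m+1}\,a_{m+1}.
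\]
This proves \eqref{eq:ind}.

At rank $K$ we get $a_K\ge10\Delta$ and $b_K\le a_K/2$. Let $h=U^K/a_K$. By \eqref{eq:gauge}, $W(h)=M$ and $W(-2h)\le M$. However, $\osc h_\ell\le2/5$ for every $\ell$, so \eqref{eq:quad} implies
\[
W(-2h)\ge4e^{-6/5}\,W(h)>M .
\]
This contradiction shows that $M=M_0$.

\medskip\noindent\emph{Step 4: conclusion.}
By Step 3 and \eqref{eq:b1}, both $W(s/4)$ and $W(-s)$ are at most $M_0$. By \eqref{eq:steps} and \eqref{eq:psikl}, the term of index $\ell$ in \eqref{eq:sum} equals
\[
\Psi(-t_\ell)+\Psi(q_{\ell-1})\le\Psi(-s_\ell)+\Psi(s_{\ell-1}/4).
\]
Summing over $\ell_0<\ell\le N$ and letting $N\to\infty$ proves \eqref{eq:sum}. In particular $A_k\bar\gamma^\ell\to\mu_k$ for $k=1,2$.

Since $\bar\gamma^\ell$ and $\gamma^*$ are elements of $S$ of mass $1$,
\[
\KL(\gamma^*,\bar\gamma^\ell)+\KL(\bar\gamma^\ell,\gamma^*)=\sum_{k=1}^2\big\langle u_k(\gamma^\ell)-u_k(\gamma^*),\,A_k\bar\gamma^\ell-\mu_k\big\rangle .
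\]
In each scalar product, the first factor has bounded oscillation by Lemma~\ref{lem:bounds}, and the second has sum zero and tends to $0$. Hence $\bar\gamma^\ell\to\gamma^*$.

It remains to treat $x_\ell=\log|\gamma^\ell|$. We have $t_\ell=-x_\ell+o(1)$ and $x_{\ell+1}=\log\E e^{q_\ell}$. Therefore $|x_{\ell+1}|\le\delta|x_\ell|+o(1)$, so $x_\ell\to0$ and $\gamma^\ell\to\gamma^*$.
\end{proof}

\subsection{A range independent of the cost}

Theorem~\ref{thm:main} is uniform in the marginals. If the marginals are fixed instead, a simpler argument gives a range that is uniform in $c$ and $\epsilon$. It uses the Lyapunov function $F(\gamma)=\KL(\gamma^*,\gamma)$ of \cite{tcdp}. By Lemma 1 of that paper, the sublevel sets of $F$ are compact sets of positive matrices, and
\begin{equation}\label{eq:lyap}
F(\gamma^\ell)-F(\gamma^{\ell+1})=\E\,\varphi_{\omega_\ell}(e^{-t_\ell}),\qquad\varphi_\omega(x)=x-x^{1-\omega}-\omega\log x .
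\end{equation}
As also observed there, $\partial_\omega\varphi_\omega(x)=(x^{1-\omega}-1)\log x\le0$ for $\omega\ge1$.

\begin{proposition}\label{prop:free}
Let $0<\beta<\frac12$ and $Q=\frac{1+2\beta}{1-2\beta}\log(1/\mu_{\min})$. Assume that $\beta Q\le(1+\beta)\log Q$. Then, for every $c$, every $\epsilon>0$ and every sequence $\omega_\ell\in[1,1+\beta]$, the iterates \eqref{eq:algo} converge to $\gamma^*$.
\end{proposition}

\begin{proof}
Let $\theta=1+\beta$ and $m^\pm_\ell=\max(0,\max(\pm t_\ell))$. By \eqref{eq:steps}, $|\gamma^{\ell+1}|\le e^{\beta m^+_\ell}$. Also $\gamma^{\ell+1}\ge e^{-\theta m^-_\ell}\gamma^\ell$, and the marginal of $\gamma^\ell$ on side $k(\ell+1)$ is $e^{q_{\ell-1}}\mu_{k(\ell+1)}$. These facts give
\[
m^-_{\ell+1}\le\log(1/\mu_{\min})+\beta m^+_\ell,\qquad m^+_{\ell+1}\le\beta m^-_{\ell-1}+\theta m^-_\ell .
\]
Consequently,
\[
m^+_{\ell+1}\le(1+2\beta)\Big(\log(1/\mu_{\min})+\beta\max(m^+_{\ell-1},m^+_{\ell-2})\Big).
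\]
Since $1-\beta(1+2\beta)=\theta(1-2\beta)>0$, the sequence $(t_\ell)$ is bounded and $\limsup m^+_\ell\le Q/\theta$.

Consider $\zeta(t)=\varphi_\theta(e^{-t})=e^{-t}-e^{\beta t}+\theta t$. We have $\zeta(0)=\zeta'(0)=0<\zeta''(0)$, and $\zeta''$ is decreasing. The hypothesis gives $\zeta(Q/\theta)>0$. Being first convex and then concave, $\zeta$ is thus positive on $(-\infty,t^*]\setminus\{0\}$ for some $t^*>Q/\theta$.

For large $\ell$, \eqref{eq:lyap} now gives $F(\gamma^\ell)-F(\gamma^{\ell+1})\ge\E\zeta(t_\ell)\ge0$. So $F(\gamma^\ell)$ is bounded, $\E\zeta(t_\ell)\to0$, and hence $t_\ell\to0$. The iterates stay in a compact set of positive matrices, and all their cluster points belong to $S\cap\Ccal_1\cap\Ccal_2=\{\gamma^*\}$.
\end{proof}

The hypothesis holds with $\beta=0.24$ when $\mu_{\min}=10^{-2}$, and with $\beta=0.14$ when $\mu_{\min}=10^{-6}$.

\begin{remark}
Let $\vartheta^2>0$ be the local linear rate of SK. A constant parameter has a strictly better local rate exactly when $1<\omega<1+\vartheta^2$; see \cite[Proposition 2]{tcdp} and \cite[Eq.~(6)]{lrsu}. Whenever $\vartheta^2\ge\frac12$, every constant $\omega>1$ allowed by Theorem~\ref{thm:main} or Proposition~\ref{prop:free} therefore gives both global convergence and local acceleration.
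\end{remark}

\section{Optimality of the range}\label{sec:orbits}

We now show that the harmonic sum in Step 3 reflects an actual obstruction.

\begin{theorem}\label{thm:cycle}
Let $1<\omega\le\frac32$ and $\epsilon>0$. There exist positive marginals and a cost $c\ge0$ with
\[
\diam\gamma^0\le\exp\Big(\frac{6\omega}{\omega-1}\Big)
\]
for which the iteration \eqref{eq:algo} with $\omega_\ell\equiv\omega$ does not converge to $\gamma^*$. More precisely, the sequence $(\bar\gamma^{2n})_{n\ge0}$ is periodic and not constant.
\end{theorem}

All rows will follow the same periodic motion, with different phases. For each phase we design a family of columns that dominates the row sum at that phase. The design is carried out in the usual max-plus limit, where sums of exponentials become maxima. A choice of column weights then makes the orbit exact.

\subsection{Periodic profiles}

Set $\alpha=1-1/\omega\in(0,\frac13]$ and $T=\lceil e^{2/\alpha}\rceil$. Let $H_d=\sum_{i=1}^d1/i$, with $H_0=0$, and define
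\[
D(d)=d\,(H_T-H_d)\qquad(0\le d\le T).
\]
The increments $\sigma_d=D(d+1)-D(d)=H_T-H_d-1$ are decreasing. Thus $D$ is concave on $\{0,\dots,T\}$, with $D(0)=D(T)=0$ and $0\le D\le T/e$. We extend $D$ to $\Z$ with period $T$. For a sequence $G$, we write $\hat G_n=(1-\alpha)G_n+\alpha G_{n-1}$, which is equivalent to $G_n=(1-\omega)G_{n-1}+\omega\hat G_n$.

\begin{lemma}\label{lem:profiles}
For each $j\in\{0,\dots,T-1\}$ there is a $T$-periodic sequence $G=G^j$ with the following properties.
\begin{enumerate}
\item[(a)] $\hat G_n-\hat G_{n+d}\le D(d)$ for all $n,d\in\Z$.
\item[(b)] The function
\[
\Phi_j(d)=\max_n\big(G_n-\hat G_{n+d+1}\big)-(1-\alpha)D(d)-\alpha D(d+1)
\]
satisfies $\Phi_j(d)\le\Phi_j(j)-\alpha/T$ for all $d\in\{0,\dots,T-1\}\setminus\{j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=H_T-H_j=\sigma_j+1$. Put $\chi=1$ if $b\ge1/\alpha$, and $\chi=0$ otherwise. When $\chi=1$ we have $b\ge3$, hence $j\le T-2$. When $\chi=0$ we have $j\ge H_j\ge1/\alpha$, because $H_T\ge2/\alpha$.

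Let $\tau$ be affine on each of $[0,j]$, $[j,j+1]$ and $[j+1,T]$, with
\[
\tau(0)=\tau(T)=0,\qquad\tau(j)=D(j)=jb,\qquad\tau(j+1)=D(j+1)+\chi .
\]
If $\chi=0$, then $\tau$ is concave and $\tau\le D$. If $\chi=1$, then $\tau$ has slope $b$ on $[0,j+1]$ and a negative slope afterwards, so it is again concave. In this case $\sigma_{j+1}\ge b-2\ge1$, so $\tau(j+2)\le D(j+1)+1\le D(j+2)$. By concavity of $D$, in both cases the gap $E=D-\tau$ satisfies
\[
E(j)=0,\qquad E(j+1)=-\chi,\qquad E(d)\ge0\quad\text{for every integer }d\in[0,T],\ d\ne j+1 .
\]

Define $G_n=-\tau(n)$ for $0\le n\le T$ and extend it periodically. For $0\le d\le T$, the difference $G_n-G_{n+d}$ is a sum of $d$ increments of $\tau$, and the first $d$ increments are the largest. Therefore
\begin{equation}\label{eq:drop}
G_n-G_{n+d}\le\tau(d),\qquad\text{with equality for }n=0 .
\end{equation}

This proves (a), except when $\chi=1$ and $d\equiv j+1$ modulo $T$. In that case, $G$ makes $j+1$ consecutive descents of size $b$ in each period, and all its other steps are ascents. So one of $G_n-G_{n+j+1}$ and $G_{n-1}-G_{n+j}$ is at most $jb$, and the other is at most $(j+1)b$. Since $\alpha\le1-\alpha$ and $\alpha b\ge1$, we obtain
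\[
\hat G_n-\hat G_{n+j+1}\le jb+(1-\alpha)b\le D(j)+b-1=D(j+1).
\]

For (b), relation \eqref{eq:drop} shows that the maximum in $\Phi_j(d)$ equals $(1-\alpha)\tau(d+1)+\alpha\tau(d)$. Hence
\[
\Phi_j(d)=(1-2\alpha)\sigma_d-(1-\alpha)E(d+1)-\alpha E(d),\qquad
\Phi_j(j)=(1-2\alpha)\sigma_j+(1-\alpha)\chi .
\]
If $d>j$, then
\[
\Phi_j(d)\le(1-2\alpha)\sigma_d+\alpha\chi\le\Phi_j(j)-\frac{1-2\alpha}{j+1}\le\Phi_j(j)-\frac\alpha T .
\]
If $j\ge1$, then $\Phi_j$ is convex on $\{0,\dots,j-1\}$, because $\tau$ is linear on $[0,j]$ and $D$ is concave. It is enough to check the two endpoints. Using $E(1)=\sigma_0-b$ and $E(j-1)=1-1/j$, we find
\begin{align*}
\Phi_j(j)-\Phi_j(0)&=\alpha H_j-(1-\alpha)(1-\chi),\\
\Phi_j(j)-\Phi_j(j-1)&=(1-\alpha)\chi+\alpha-(1-\alpha)/j .
\end{align*}
If $\chi=1$, both quantities are at least $\alpha$. If $\chi=0$, the inequalities $j\ge H_j\ge1/\alpha$ show that they are at least $\alpha$ and $\alpha/j$ respectively.
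\end{proof}

\subsection{Construction of the orbit}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Let $\lambda=9T\log T/\alpha$. Index the rows by $i\in\Z/T\Z$ and the columns by pairs $y=(j,k)$, with $0\le j<T$ and $k\in\Z/T\Z$. For $n\in\Z$, define
\begin{align*}
B_{iy}&=\exp(-\lambda\hat G^j_{i-k}),& f_n(i)&=-\lambda D(i-n),\\
\hat g_n(y)&=-\log\sum_iB_{iy}e^{f_n(i)},& g_n&=\omega\sum_{r\ge0}(1-\omega)^r\hat g_{n-r}.
\end{align*}
The sequences $f_n$ and $g_n$ are $T$-periodic, and $g_n(j,k)$ depends only on $j$ and $n-k$. With $\hat f_n=(1-\alpha)f_n+\alpha f_{n-1}$, we have
\begin{equation}\label{eq:fg}
f_{n+1}=(1-\omega)f_n+\omega\hat f_{n+1},\qquad g_{n+1}=(1-\omega)g_n+\omega\hat g_{n+1}.
\end{equation}

By Lemma~\ref{lem:profiles}(a), the term $i=n$ is the largest in the sum defining $\hat g_n(y)$. Thus $|\hat g_n(y)-\lambda\hat G^j_{n-k}|\le\log T$. Since $G^j_n=\omega\sum_{r\ge0}(1-\omega)^r\hat G^j_{n-r}$, it follows that
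\begin{equation}\label{eq:gerr}
|g_n(y)-\lambda G^j_{n-k}|\le\frac{\omega}{2-\omega}\log T\le3\log T .
\end{equation}

We next choose the column weights. For $0\le d<T$ and $i=n+d+1$, set
\[
J_{dj}=\sum_kB_{i,(j,k)}\exp\big(\hat f_{n+1}(i)+g_n(j,k)\big).
\]
This number does not depend on $n$. We have $\hat f_{n+1}(i)=-\lambda\big((1-\alpha)D(d)+\alpha D(d+1)\big)$, so \eqref{eq:gerr} gives
\[
T^{-3}\le J_{dj}\,e^{-\lambda\Phi_j(d)}\le T^4 .
\]
By Lemma~\ref{lem:profiles}(b), $J_{dj}/J_{jj}\le T^7e^{-\lambda\alpha/T}=T^{-2}$ for $d\ne j$. The map
\[
x\longmapsto\Big(1-\sum_{j\ne d}\frac{J_{dj}}{J_{jj}}\,x_j\Big)_{0\le d<T}
\]
is therefore a contraction of $[0,1]^T$ into $[1-1/T,1]^T$ for the maximum norm. Let $x$ be its fixed point and put $\nu_{(j,k)}=x_j/J_{jj}>0$. Then $\sum_jJ_{dj}x_j/J_{jj}=1$ for every $d$, which means that
\begin{equation}\label{eq:rows}
\sum_yB_{iy}\,\nu_y\,e^{g_n(y)}=e^{-\hat f_{n+1}(i)}\qquad\text{for all }i\text{ and }n .
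\end{equation}

Let $\Gamma^n_{iy}=e^{f_n(i)}B_{iy}\nu_ye^{g_n(y)}$. By \eqref{eq:rows} and \eqref{eq:fg}, the overrelaxed row step with target $\mathbf 1$ applied to $\Gamma^n$ replaces $f_n$ by $f_{n+1}$. By the definition of $\hat g_{n+1}$ and \eqref{eq:fg}, the following column step with target $\nu$ replaces $g_n$ by $g_{n+1}$. So $(\Gamma^n)$ is an orbit for these unnormalized targets.

Multiplying the initial matrix or a target by a positive number only multiplies each iterate by a positive number. We may thus take
\[
\mu_1=\mathbf 1/T,\qquad\mu_2=\nu/|\nu|,\qquad c=-\epsilon\log\big(\Gamma^0/\max\Gamma^0\big)\ge0,
\]
and obtain $\bar\gamma^{2n}=\Gamma^n/|\Gamma^n|$. This sequence is periodic. It is not constant, because $f_1-f_0$ is not a constant vector.

Finally, Lemma~\ref{lem:profiles}(a) gives $\osc\hat G^j\le T/e$. As $T\ge404$ and $1/\alpha\le\frac12\log T$,
\[
\diam\gamma^0=\diam B\le\frac{2\lambda T}{e}\le\frac92\,T^2\log^2T\le\frac{T^3}2\le e^{6/\alpha}.\qedhere
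\]
\end{proof}

\begin{corollary}
Let $\theta_c(\Delta)$ be the supremum of those $\theta$ for which every constant $\omega\in[1,\theta]$ gives convergence to $\gamma^*$ on every problem with $\diam\gamma^0\le\Delta$. For $\Delta\ge e^{18}$,
\[
1+\frac1{80\log(12\Delta)}\le\theta_c(\Delta)\le1+\frac9{\log\Delta}.
\]
The same bounds hold if arbitrary sequences in $[1,\theta]$ are allowed.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}. For the upper bound, apply Theorem~\ref{thm:cycle} with $\omega=1+9/\log\Delta\le\frac32$, for which $6\omega/(\omega-1)\le\log\Delta$.
\end{proof}

\section{Conclusion and perspectives}

We have shown that the overrelaxed SK algorithm needs neither a descent test nor a continuous choice of parameter as long as $\omega-1$ is below a fixed multiple of $1/\log\Delta$, and that this order is optimal. For bounded costs, the safe range uniform in the marginals has width of order $1/\log(1/\epsilon)$ as $\epsilon\to0$. For given marginals, it does not shrink to a point at all.

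Several questions remain open. Our upper and lower constants are far apart, and we do not know whether $(\theta_c(\Delta)-1)\log\Delta$ has a limit. We also do not know whether the dependence on $\mu_{\min}$ in Proposition~\ref{prop:free} is optimal. Lemma~\ref{lem:holder} uses commutativity and the alternation of two sides, so other arguments are needed for operator scaling and for problems with more marginals.

\end{document}
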